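# Policy Covers and the Price of the Horizon: Minimax Rates for Exploration in Coverable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular reinforcement learning (RL), variance-aware Bernstein bonuses save a factor of the horizon $H$. We determine when this saving is statistically possible with nonlinear function approximation under coverage assumptions. We consider episodic MDPs with total reward at most one and a finite realizable model class $\mathcal M$.

First, with coverability $C_{\rm cov}$, the minimax number of episodes needed to find an $\epsilon$-optimal policy is $\tilde\Theta(HC_{\rm cov}\log|\mathcal M|/\epsilon^2)$, under mild conditions on the parameters. The same rate holds for Bellman-complete value classes. The lower bound applies even when the variance function is known exactly.

Second, suppose that one unknown policy covers all others with ratio $C_{\rm pol}$. Then an algorithm that learns this cover, and never computes a variance, needs $\tilde O\big((C_{\rm pol}/\epsilon^2+H^6C_{\rm pol}^4/\epsilon)\log|\mathcal M|\big)$ episodes. The leading term is horizon-free and optimal, and it shrinks further when variances are small.

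Third, a complete value class together with a variance model cannot replace the model class in this guarantee. Our algorithms are not computationally efficient.

## 1 Introduction

Bernstein bonuses exploit the law of total variance: when returns are bounded by one, the one-step variances along an episode sum to $O(1)$ in expectation, rather than $O(H)$. T. Zhang et al. (2021) pointed out that it is unclear how to use this fact with nonlinear function approximation. Their method, MADE, does not estimate variances. It models the visitation density of a *policy cover* and steers the next policy toward what the cover misses. It matched Bernstein bonuses in tabular experiments.

This leaves two statistical questions. Would variance information help in large state spaces, if we had it? And can a policy cover deliver the same benefit?

We answer both under *coverability* (Xie et al., 2023), a condition on visitation densities that places no structural restriction on the function class. Xie et al. proved an upper bound of $\tilde O(H^2C_{\rm cov}\log|\mathcal F|/\epsilon^2)$ episodes for a complete value class $\mathcal F$. The standard lower bound, from contextual bandits, contains no $H$. Our contributions are as follows.

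**1. The minimax rate under coverability.** We close this gap up to logarithms, for finite model classes and finite complete value classes (Theorems 1 and 3). The dependence on $H$ is linear. The upper bound uses no variance information, and the lower bound holds in rank-three MDPs with a known variance function. So no variance-aware bonus can improve the worst-case rate by more than logarithmic factors.

**2. A policy cover removes the horizon from the leading term.** Coverability asks that some distribution dominate all visitation densities. Suppose instead that some *policy* dominates them, with ratio $C_{\rm pol}$. Given a finite model class, we learn such a policy at a fast rate. The leading term then becomes $C_{\rm var}\log|\mathcal M|/\epsilon^2$, where $C_{\rm var}=O(\min\{C_{\rm pol},HC_{\rm cov}\})$ is a variance-weighted coverability (Theorem 2). The remaining term is polynomial in $H$ and $C_{\rm pol}$ and of order $1/\epsilon$.

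**3. Variance models do not substitute for density models.** We construct MDPs with a good policy cover, a small complete value class, and a small class containing the law of every Bellman target. Learners with this information need $\tilde\Omega(H/\epsilon^2)$ episodes. With a model class of comparable size, $\tilde O(H^6/\epsilon)$ episodes suffice (Theorem 4).

## 2 Background

**Markov decision processes.** States lie in disjoint layers $\mathcal S_1,\dots,\mathcal S_H$. States, actions and possible rewards form finite sets, whose sizes do not enter our upper bounds. Let $\mathcal X_h$ be the state-action pairs of layer $h$, and let $\mathcal X$ be their union. The initial state has a known law $\nu$.

At $x=(s,a)\in\mathcal X_h$, a model $M$ draws $(r,s')\sim P_M(\cdot\mid x)$, with $r\ge0$ and $s'\in\mathcal S_{h+1}\cup\{\bot\}$. The symbol $\bot$ ends the episode, $\mathcal S_{H+1}$ is empty, and all value functions vanish at $\bot$. In every model, the total reward from any state is at most one almost surely.

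Quantities without a model subscript refer to the true model $M^\star$. We write $J(\pi)$ for the expected return, and $J^\star,V^\star,Q^\star$ for the optimal values. For $f:\mathcal X\to[0,1]$, let $V_f(s)=\max_af(s,a)$ and $Tf(x)=\mathbb E[r+V_f(s')\mid x]$. The *variance function* is $\sigma^2(x)=\operatorname{Var}(r+V^\star(s')\mid x)$.

**Visitation densities and covers.** Let $d_M^\pi(x)$ be the probability that $\pi$ visits $x$ in $M$, and let $\mu_M(x)=\max_\pi d_M^\pi(x)$. In a given model, every policy mixture has the same density as some randomized Markov policy. With $0/0=0$, define

$$
C_{\rm cov}=\max_h\sum_{x\in\mathcal X_h}\mu(x),\qquad
C_{\rm pol}(M)=\min_\pi\max_{x}\frac{\mu_M(x)}{d_M^\pi(x)},\qquad
C_{\rm var}=\sum_{x}\mu(x)\sigma^2(x).
$$

The first quantity is the coverability of Xie et al. (2023). We call a minimizer in the second a *policy cover* of $M$. It has to cover all layers at once. We have

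$$
1\le C_{\rm cov}\le C_{\rm pol},\qquad C_{\rm var}\le\min\{HC_{\rm cov}/4,\ 6C_{\rm pol}\}.\tag{1}
$$

The last bound follows from $\sigma^2\le1/4$ and Lemma 4.

**Online reinforcement learning.** The learner runs episodes from $\nu$ and outputs a policy or a mixture. It has one of two kinds of prior knowledge.

- *Model access:* a finite class $\mathcal M$ containing $M^\star$.
- *Value access:* finite classes $\mathcal F\subseteq\mathcal G$ of functions on $\mathcal X$, with ranges $[0,1]$ and $[0,2]$ respectively. They satisfy $Q^\star\in\mathcal F$, and $Tf\in\mathcal G$ for all $f\in\mathcal F$.

Throughout, $c$ denotes an absolute constant. Tildes hide logarithms of $H$, $1/\epsilon$, $1/\delta$, the coverage constants and the log-size of the class.

## 3 Exploration with a learned policy cover

### 3.1 Alternating between covering and optimism

> **Algorithm 1.** Inputs: $\mathcal M$, an integer $K$, and $\delta\in(0,1)$. Set $\beta=\log(3|\mathcal M|/\delta)$.
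>
> For $k=1,\dots,2K$:
> 1. Let $\mathcal V_k$ contain the models whose log-likelihood on all earlier transitions is within $\beta$ of the maximum.
> 2. *Cover episode.* Choose $M_k'\in\mathcal V_k$ with the smallest $C_{\rm pol}$. Run its policy cover $\kappa_k$.
> 3. *Optimistic episode.* Choose $M_k\in\mathcal V_k$ with the largest optimal return. Run a deterministic optimal policy $\pi_k$ of $M_k$.
>
> Return the uniform mixture $\hat\pi$ of $\pi_{K+1},\dots,\pi_{2K}$.

No coverage constant is needed as input.

Under value access, we use GOLF (Jin et al., 2021) with its loss pooled across layers. Set $\beta=\log(2|\mathcal G|^2/\delta)$, and let $\mathcal L_k(f',f)$ be the sum of $(f'(x)-r-V_f(s'))^2$ over all earlier transitions. Define

$$\mathcal V_k=\Big\{f\in\mathcal F:\ \mathcal L_k(f,f)\le\min_{f'\in\mathcal G}\mathcal L_k(f',f)+4\beta\Big\}.$$

This variant skips the cover episode. It takes $\pi_k$ greedy for an $f\in\mathcal V_k$ that maximizes $\mathbb E_\nu V_f$.

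### 3.2 The guarantee under coverability

**Theorem 1.** *Under model access or value access, with probability at least $1-\delta$,*

$$\sum_{k=1}^{2K}\big(J^\star-J(\pi_k)\big)\le c\log(2HK)\sqrt{HC_{\rm cov}K\beta}.$$

*This also holds when the cover episodes are skipped, in which case it is a regret bound.*

Thus $\tilde O(HC_{\rm cov}\beta/\epsilon^2)$ episodes suffice. The proof is in Appendix A.1. Its main difficulty is that a rare trajectory may contain $H$ informative transitions, so expected visit counts can overstate the available evidence $H$-fold. We therefore credit each trajectory with a limited number of visits and assign them to pairs that are still poorly covered.

### 3.3 Removing the horizon

**Theorem 2.** *Under model access, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$J^\star-J(\hat\pi)\le21\sqrt{\frac{C_{\rm var}\,\beta\log(3K)}K}+\frac{c\,H^6C_{\rm pol}^4\,\beta\log(3K)}K .$$

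By (1), the leading term of the sample complexity is at most $\tilde O(C_{\rm pol}\log|\mathcal M|/\epsilon^2)$. This is the rate for a contextual bandit with $C_{\rm pol}$ actions.

The proof, in Appendix A.2, rests on a dichotomy. If a plausible model is accurate along its own cover, then it is accurate for every policy, and its cover works in the true MDP. If it is inaccurate there, then its cover reaches pairs that the data have missed. In both cases, the uncovered part of $\mu$ shrinks geometrically until it reaches the level of the estimation error.

## 4 A study of two hard environments

In both lower bounds, the learner knows the whole family of environments. We say that it *fails* if its output is not $\epsilon$-optimal. The proofs are in Appendix B.

### 4.1 A stopping problem

Fix positive integers $n\le H$, $A$ and $m$, and let $\alpha=4\epsilon$. At each of the first $n$ layers, the agent sees a fresh uniform context $(j,i)\in[m]\times[n]$. We call $j$ the group. The agent may continue, or it may stop with an action $a\in[A]$.

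Each group has a hidden pair $\theta_j\in[n]\times[A]$. Stopping ends the episode with a Bernoulli reward. Its mean is $\frac12+\alpha$ if $(i,a)=\theta_j$, and $\frac12-\alpha$ otherwise. Continuing pays nothing, except at layer $n$, where it ends the episode with reward $\frac12-\alpha$.

**Theorem 3.** *Let $nA\ge400$ and $\epsilon\le1/16$. These $(nA)^m$ models all have the same variance function, and they satisfy $C_{\rm cov}\le A+1$ and $C_{\rm pol}\le n(A+1)$. Their optimal $Q$-functions form a class $\mathcal F=\mathcal G$ satisfying value access. Any learner using at most $10^{-6}mnA/\epsilon^2$ episodes fails with probability at least $1/2$ on one of them.*

**Corollary 1.** *Consider model access with $|\mathcal M|\le N$, $C_{\rm cov}\le C$ and $C_{\rm pol}\le C'$, where $2\le C\le C'\le\infty$. Assume $1600\le\min\{C',HC\}\le N$ and $\epsilon\le1/16$. If $C'<HC$, assume also that $\epsilon\le H^{-6}(C')^{-3}$. Then the minimax sample complexity, at success probability $2/3$, is*

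$$\tilde\Theta\!\left(\frac{\min\{C',HC\}\log N}{\epsilon^2}\right).$$

*For $C'\ge HC$, the same holds under value access with $|\mathcal G|\le N$.*

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bound, take $A=\lfloor C\rfloor-1$, $n=\min\{H,\lfloor C'/(A+1)\rfloor\}$ and $m=\lfloor\log N/\log(nA)\rfloor$. Then $nA$ lies between $\min\{C',HC\}/4$ and $\min\{C',HC\}$, so Theorem 3 applies. ∎

**Remark 1.** Rank-$d$ MDPs with $A$ actions have $C_{\rm cov}\le dA$ (Huang et al., 2023). Theorem 1 therefore gives $\tilde O(HdA\log|\mathcal M|/\epsilon^2)$ for them. Each layer of the stopping problem has rank at most three, so this rate is tight for constant $d\ge3$. In particular, horizon-free learning is impossible in low-rank MDPs with unknown features.

### 4.2 A leaky tree with a hidden cover

An episode passes through $G$ copies of a binary tree of depth $b$, so $H=G(b+1)$. There are two actions. A state is either *idle* or a tree node $u$ with a tag. The tag is either *closed* or an element $o$ of a large set $[\Omega]$, in which case the state is *open*. The hidden parameters are a leaf $\theta\in\{0,1\}^b$ and a map $\chi:[\Omega]\to\{0,1\}$.

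At depths less than $b$, action $a$ has the following effect.

- From an open state $(u,o)$, the agent moves to a uniformly random child of $u$. The new tag is uniform on $[\Omega]$ if $a=\chi(o)$, and closed otherwise.
- From a closed node $u$, the agent moves to the closed child $ua$ with probability $1/2$. Otherwise it becomes idle.
- An idle agent stays idle.

At depth $b$, the leaf $\theta$ pays one and ends the episode. Every other state leads to the next root, with a uniform open tag, or ends the episode after the last copy. The first root also has a uniform open tag. All other rewards are zero.

**Theorem 4.** *Let $b\ge8$, $1\le G\le2^{b-1}$ and $\epsilon=G2^{-b-2}$, and let $\Omega$ be large enough. In each family below, $C_{\rm var}\le16\epsilon$. Yet any learner using at most*

$$\frac{H}{64(b+1)^2\epsilon^2}$$

*episodes fails with probability at least $1/2$ on some member.*

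*(a) The family $\{M_{\theta,\chi}\}$ above. It has $C_{\rm pol}\le16b$ and satisfies value access with fixed classes of size at most $4^b$. For each $f\in\mathcal F$, the conditional law of $r+V_f(s')$ does not depend on $\chi$.*

*(b) The same environment with all roots closed. This is a class of $2^b$ models with $C_{\rm cov}\le4$.*

Here $b\le\log_2(H/\epsilon)$. In (a), the learner has a list of $2^b$ candidates for the laws of all Bellman targets, and hence for their variances. A learner that is instead given the $2^b$ models $\{M_{\theta',\chi}\}_{\theta'}$ needs only $\tilde O(H^6/\epsilon)$ episodes, by Theorem 2. For $G=1$, the two rates are $\epsilon^{-2}$ and $\epsilon^{-1}$ up to logarithms.

Part (b) shows that $C_{\rm pol}$ cannot be replaced by $C_{\rm cov}$ in the second term of Theorem 2.

## 5 Related work

**Variance and the horizon.** Azar et al. (2017) obtained minimax tabular rates with Bernstein bonuses, and Lee and Oh (2025) did so without empirical variances. Following Jiang and Agarwal (2018), horizon-free tabular rates were proved by Z. Zhang et al. (2021) and sharpened by Zhou et al. (2026), among others. For nonlinear classes, the online results of Agarwal et al. (2023), Huang et al. (2024) and Wang et al. (2025) obtain Bernstein-type savings under eluder-type conditions. Wang et al. are closest to Theorem 2. They show that maximum likelihood adapts to variance without estimating it, online under an eluder condition and offline given covering data. We assume neither. The offline horizon question is also studied in arXiv:2612.22753.

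**Coverability and policy covers.** Policy covers are central to Misra et al. (2020), Agarwal et al. (2020) and MADE. Amortila et al. (2024) learn covers in an $L_1$ sense under coverability. Theorem 1 improves the stated regret bound of Xie et al. (2023) by $\sqrt H$. For a product of equally large per-layer classes, a layerwise union bound in their proof already gives this order. Proposition 1 handles arbitrary classes, including those that share parameters across layers.

**Borrowed techniques.** The optimistic episodes follow Liu et al. (2023). Inequality (7) is the potential argument of Xie et al. (2023). Lemma 2 is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). Lemmas 3 and 4 follow arguments in Wang et al. (2025) and Z. Zhang et al. (2021). Jia et al. (2024) use rare contexts to defeat variance adaptivity in bandits, an idea related to Section 4.1. Hiding structure behind observations that never repeat is a standard device; see, for example, Krishnamurthy et al. (2025).

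## 6 Discussion

Under coverability, the minimax sample complexity contains one factor of $H$, whether or not variances are known. For small $\epsilon$, that factor disappears when a good policy cover exists and a density model of the dynamics lets the learner find it. This supports the emphasis that MADE places on covers and densities, although we do not analyze its particular bonus.

There are three main limitations. Our algorithms enumerate a finite class. The second term of Theorem 2 is a large polynomial that we have not optimized. Finally, Theorem 2 bounds sample complexity and not regret, since cover episodes may earn little reward.

## A Analysis of Algorithm 1

We write $\mathbb E^\pi$ for expectation over a fresh trajectory $(x_t)$ of $\pi$ in the true MDP. The squared Hellinger error of $M$ at $x$ is

$$g_M(x)=1-\sum_{r,s'}\sqrt{P_M(r,s'\mid x)P_{M^\star}(r,s'\mid x)}\in[0,1].$$

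Let $\tilde g_M=\min\{g_M,1/H\}$ and $N_k=\sum_{j<k}(d^{\kappa_j}+d^{\pi_j})$.

**Lemma 1.** *With probability at least $1-\delta$, for all $k$ we have $M^\star\in\mathcal V_k$, and every $M\in\mathcal V_k$ satisfies*

$$\sum_{\pi\text{ run before round }k}\mathbb E^\pi\min\Big\{1,\sum_tg_M(x_t)\Big\}\le5\beta.\tag{2}$$

*Consequently,*

$$\sum_xN_k\tilde g_M\le5\beta,\qquad\sum_xN_kg_M\le5H\beta.\tag{3}$$

*Under value access, with the same probability, $Q^\star\in\mathcal V_k$ for all $k$. Moreover, every $f\in\mathcal V_k$ satisfies (2) with $(f-Tf)^2/4$ in place of $g_M$ and $10\beta$ in place of $5\beta$.*

*Proof.* Let $\Lambda_M$ be the running likelihood ratio of $M$ to $M^\star$. For episode $i$, let $Y_i=\min\{1,\sum_tg_M(x_t)\}$, and let $\bar Y_i$ be its mean given the earlier episodes. The following are nonnegative supermartingales started at one:

$$\Lambda_M,\qquad\sqrt{\Lambda_M}\,\exp\Big(\sum_{\text{observed }x}g_M(x)\Big),\qquad\exp\Big(\sum_i(\bar Y_i/2-Y_i)\Big).$$

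For the second, use $1-g\le e^{-g}$. For the third, use $e^{-y}\le1-y/2$ on $[0,1]$. By Ville's inequality, with probability at least $1-\delta$ they all stay below $e^\beta$, for all $M$.

The first bound gives $M^\star\in\mathcal V_k$. If $M\in\mathcal V_k$, then $\Lambda_M\ge e^{-\beta}$, so the second gives $\sum_iY_i\le3\beta/2$. The third then gives (2). For (3), note that $\sum_t\tilde g_M(x_t)\le\min\{1,\sum_tg_M(x_t)\}$ and $g_M\le H\tilde g_M$.

Under value access, fix $f\in\mathcal F$ and $f'\in\mathcal G$, and let $w=f'-Tf$. The noise $\xi=r+V_f(s')-Tf(x)$ is centered and lies in an interval of length two. By Hoeffding's lemma, $\exp\sum(w\xi/2-w^2/8)$ is a supermartingale. Whenever it is below $e^\beta$,

$$\mathcal L_k(f',f)-\mathcal L_k(Tf,f)=\sum(w^2-2w\xi)\ge\tfrac12\sum w^2-4\beta.$$

Taking $f=Q^\star$ shows that $Q^\star\in\mathcal V_k$. Taking $f'=f\in\mathcal V_k$ shows that the observed sum of $(f-Tf)^2/4$ is at most $4\beta$. The third supermartingale turns this into the bound $10\beta$. We used at most $2|\mathcal G|^2$ supermartingales. ∎

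The rest of this appendix works on the event of Lemma 1.

### A.1 Proof of Theorem 1

We use the following deterministic statement, proved at the end of this subsection.

**Proposition 1.** *Let $\pi_1,\dots,\pi_n$ be policies and let $\phi_1,\dots,\phi_n:\mathcal X\to[0,1]$. Suppose that for some $\beta'\ge1$ and all $k$,*

$$\sum_{j<k}\mathbb E^{\pi_j}\min\Big\{1,\sum_t\phi_k(x_t)^2\Big\}\le\beta'.$$

*Then*

$$\sum_{k\le n}\mathbb E^{\pi_k}\min\Big\{1,\sum_t\phi_k(x_t)\Big\}\le c\log(2Hn)\sqrt{HC_{\rm cov}n\beta'}.$$

Fix a round $k$. Let $W$ be the optimal value function of $M_k$, or $V_f$ for the selected $f$. On the pairs $x=(s,\pi_k(s))$, define

$$\Delta(x)=W(s)-\mathbb E[r+W(s')\mid x].$$

Under model access, $\Delta$ is the difference between the means of $r+W(s')\in[0,2]$ under two kernels. Their total variation distance is at most $\sqrt{2g_{M_k}}$. Hence $|\Delta|\le3\phi_k$ with $\phi_k=\sqrt{g_{M_k}}$. Under value access, the same bound holds with $\phi_k=|f-Tf|/2$.

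Let $\tau$ be the first $t$ with $\sum_{i\le t}|\Delta(x_i)|\ge1$. If there is none, let $\tau$ be the time at which $\bot$ is reached. Optimism and telescoping give

$$J^\star\le\mathbb E_\nu W=\mathbb E^{\pi_k}\Big[\sum_{t<\tau}\big(r_t+\Delta(x_t)\big)+W(s_\tau)\Big]\le J(\pi_k)+2\,\mathbb E^{\pi_k}\min\Big\{1,\sum_t|\Delta(x_t)|\Big\}.$$

Thus $J^\star-J(\pi_k)\le6\,\mathbb E^{\pi_k}\min\{1,\sum_t\phi_k(x_t)\}$. By Lemma 1, Proposition 1 applies with $\beta'=10\beta$, which proves the theorem. ∎

*Proof of Proposition 1.* Let $S=HC_{\rm cov}$, so that $\sum_x\mu(x)\le S$. The left side is at most $n$, so we may assume $n\ge S$. Let $I=\lceil\frac12\log_2(Hn)\rceil$. Pairs with $\phi_k\le2^{-I-1}$ contribute at most $\sqrt{Hn}$ in total.

Since $\min\{1,\cdot\}$ is subadditive, we can treat the scales $\alpha=2^{-i}$, $0\le i\le I$, separately. Fix one, and put

$$U_k=\{x:\alpha/2<\phi_k(x)\le\alpha\},\qquad q=\alpha^{-2},\qquad z=\frac2\alpha\sqrt{n\beta'/S}.$$

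We define credits $\tilde N_k$ recursively, starting from $\tilde N_1=0$. Call $x$ *fresh* in round $k$ if $\tilde N_k(x)<z\mu(x)$. Let $\tilde N_{k+1}(x)-\tilde N_k(x)$ be the probability, under $\pi_k$, that $x$ is among the first $q$ fresh pairs on the trajectory.

Each increment is at most $\mu(x)$, and increments stop once $x$ is no longer fresh. So $\tilde N_{n+1}\le(z+1)\mu$. Let $F_k$ be the fresh set, and let $\#$ count a trajectory's visits to a set. Summing over $x$ gives

$$\sum_k\mathbb E^{\pi_k}\min\{q,\#F_k\}\le(z+1)S.$$

Any trajectory credits at most

$$\min\{q,\#U_k\}\le4q\min\Big\{1,\sum_t\phi_k(x_t)^2\Big\}$$

pairs of $U_k$. The hypothesis therefore gives $\tilde N_k(U_k)\le4q\beta'$, and hence $\mu(U_k\setminus F_k)\le4q\beta'/z$.

Since $\alpha q\ge1$, every trajectory satisfies

$$\min\{1,\alpha\#U_k\}\le\alpha\min\{q,\#F_k\}+\alpha\#(U_k\setminus F_k).$$

This scale thus contributes at most

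$$\alpha(z+1)S+4\alpha qn\beta'/z=4\sqrt{Sn\beta'}+\alpha S.$$

Sum over the $I+1$ scales and use $S\le\sqrt{Sn}$. ∎

### A.2 Proof of Theorem 2

Write $C=C_{\rm pol}$, $B=1800C^2H^2$ and $\eta=11B^2H\beta\log(3K)/K$. The cover episodes provide the following guarantee, proved below.

**Proposition 2.** *For every $k>K$ and $M\in\mathcal V_k$, we have $\sum_x\mu(x)g_M(x)\le\eta$.*

The theorem is trivial if $\eta>1$, so assume $\eta\le1$. Fix $k>K$. Keep $W$ and $\Delta$ from Appendix A.1, and write $d=d^{\pi_k}$, $g=g_{M_k}$ and $R_k=\sum_xd|\Delta|$. Optimism and telescoping give $J^\star-J(\pi_k)\le R_k$. Proposition 2 gives $\sum_xdg\le\eta$.

Let $\Phi=W-V^\star$ and $\varsigma^2(x)=\operatorname{Var}(\Phi(s')\mid x)$. Lemma 3 and the triangle inequality for standard deviations yield

$$|\Delta|\le4g+3\sqrt g\,(\sigma+\varsigma).\tag{4}$$

On the support of $d$,

$$\Phi(s)-\mathbb E[\Phi(s')\mid x]=\Delta(x)-\big(V^\star(s)-Q^\star(x)\big).$$

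The gaps $V^\star-Q^\star$ are nonnegative, and their $d$-weighted sum is $J^\star-J(\pi_k)\le R_k$. Lemma 4 therefore gives $\sum_xd\varsigma^2\le4R_k$. By Cauchy–Schwarz,

$$3\sum_xd\varsigma\sqrt g\le6\sqrt{R_k\eta}\le R_k/2+18\eta.$$

Summing (4) against $d$ and rearranging, we obtain

$$R_k\le44\eta+6\sum_xd\sigma\sqrt g.\tag{5}$$

Next, $\sqrt g\le\sqrt{\tilde g}+\sqrt H\,g$ and $\sigma\le1/2$. By (3) and Proposition 2, $\sum_x(N_k+\mu)\tilde g\le6\beta$. Applying Cauchy–Schwarz in (5) gives

$$R_k\le47\sqrt H\,\eta+6\sqrt{6\beta\,\Gamma_k},\qquad\Gamma_k=\sum_x\frac{d^{\pi_k}(x)^2\sigma^2(x)}{N_k(x)+\mu(x)}.\tag{6}$$

For each $x$, we have $d^{\pi_k}(x)\le\mu(x)$. Using $y\le2\log(1+y)$ on $[0,1]$ and telescoping,

$$\sum_{k\le2K}\frac{d^{\pi_k}(x)^2}{N_k(x)+\mu(x)}\le\mu(x)\sum_{k\le2K}\frac{d^{\pi_k}(x)}{\mu(x)+\sum_{j<k}d^{\pi_j}(x)}\le2\mu(x)\log(3K).\tag{7}$$

Hence $\sum_k\Gamma_k\le2C_{\rm var}\log(3K)$. Average (6) over $K<k\le2K$ and apply Jensen's inequality. Since $6\sqrt{12}\le21$, the theorem follows. ∎

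*Proof of Proposition 2.* Let $\lambda=B\log(3K)/K$. If $\lambda>1$, then $\eta\ge HC\ge\sum_x\mu$, and there is nothing to prove. Otherwise define

$$u_k=(\mu-\lambda N_k)_+,\qquad\Psi_k=\sum_xu_k,\qquad m_k=\sum_x\min\{d^{\kappa_k},u_k\},\qquad e_k=\sum_xd^{\kappa_k}g_{M_k'}.$$

Here $\Psi_k$ is the uncovered mass, and $e_k$ is the error of $M_k'$ along its own cover.

*Step 1: visits to uncovered pairs reduce $\Psi$.* Since $u_{k+1}\le(u_k-\lambda d^{\kappa_k})_+$ and $\lambda\le1$,

$$\Psi_{k+1}\le\Psi_k-\lambda m_k.\tag{8}$$

*Step 2: an inaccurate model visits uncovered pairs.* From $d^{\kappa_k}\le\mu$ we get $d^{\kappa_k}\le\lambda N_k+\min\{d^{\kappa_k},u_k\}$. By (3),

$$e_k\le m_k+5\lambda H\beta.\tag{9}$$

*Step 3: an accurate model has a valid cover.* Abbreviate $M=M_k'$, $\kappa=\kappa_k$ and $e=e_k$. Let $\kappa^\star$ be a policy cover of $M^\star$. Because $M^\star\in\mathcal V_k$, we have $C_{\rm pol}(M)\le C$. In particular, $d_M^{\kappa^\star}\le Cd_M^\kappa$.

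Lemma 2 applied to $\kappa$ gives $\sum_x(d_M^\kappa-2d^\kappa)_+\le40He$. It follows that

$$\sum_xd_M^{\kappa^\star}g_M\le C\sum_xd_M^\kappa g_M\le C(2e+40He)\le42CHe.$$

Lemma 2 applied to $\kappa^\star$ now gives $\sum_x(d^{\kappa^\star}-2d_M^{\kappa^\star})_+\le1680CH^2e$. Pointwise,

$$\mu\le Cd^{\kappa^\star}\le4C^2d^\kappa+2C^2(d_M^\kappa-2d^\kappa)_++C(d^{\kappa^\star}-2d_M^{\kappa^\star})_+.$$

Therefore

$$\sum_x(\mu-4C^2d^\kappa)_+\le1760C^2H^2e.\tag{10}$$

*Step 4: contraction.* Considering the cases $u_k\le d^\kappa$ and $u_k>d^\kappa$ shows that

$$u_k\le4C^2\min\{d^\kappa,u_k\}+(\mu-4C^2d^\kappa)_+.$$

With (9) and (10), this gives $\Psi_k\le B(m_k+5\lambda H\beta)$. Substituting into (8),

$$\Psi_{k+1}\le(1-\lambda/B)\Psi_k+5\lambda^2H\beta.$$

Since $\Psi_1\le HC$, for $k>K$ we get $\Psi_k\le HC/(3K)+5B\lambda H\beta$. Finally, $\mu\le u_k+\lambda N_k$. So for any $M\in\mathcal V_k$, (3) gives

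$$\sum_x\mu g_M\le\Psi_k+5\lambda H\beta\le\eta.\qquad∎$$

## B Proofs of the lower bounds

In this appendix, $K$ is the learner's episode budget.

### B.1 Proof of Theorem 3

**Structure.** Each context has probability at most $1/(mn)$ at each layer, so $C_{\rm cov}\le A+1$. Consider the mixture that continues until a uniformly chosen layer and then takes a uniform action. It shows that $C_{\rm pol}\le n(A+1)$.

At each layer, $V^\star$ equals $\frac12+\alpha$ on a $1/n$ fraction of the contexts. Elsewhere it equals a constant that does not depend on $\theta$. So the law of $V^\star(s')$ after continuing does not depend on $\theta$. Every stopping action has variance $\frac14-\alpha^2$. Hence all models share one variance function. For the same reason, $TQ^\star_{\theta'}=Q^\star_\theta$ in model $\theta$ for every $\theta'$, which gives value access.

**Sample complexity.** Let $q(j,i,a)$ be the probability that the output policy stops at context $(j,i)$ with action $a$. Given the policy, this does not depend on $\theta$. We have $\sum q\le1$. Also $q(j,i,a)\le1/m$, because there are $n$ layers.

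Let $X_j=m\,q(j,\theta_j)\in[0,1]$ and $\bar X=\frac1m\sum_jX_j$. The return of the output is $\frac12-\alpha+2\alpha\bar X$. An optimal policy has $\bar X=1-(1-1/n)^n>0.63$.

Draw $\theta$ uniformly. Let $E_j$ be the event that both of the following hold:

- The learner stops at most $20K/m$ times in group $j$.
- The output satisfies $\sum_{i,a}q(j,i,a)\le20/m$.

Each episode contains at most one stop, so at most $m/10$ of the events $E_j$ fail.

Fix $j$, and halt the experiment if the learner attempts more than $20K/m$ stops in group $j$. The variable $X_j\mathbf 1_{E_j}$ is determined by $\theta$ and the halted experiment, including the learner's randomness. Let $\mathbb P$ be their joint law. Let $\mathbb P_0$ be the corresponding law when $\theta_j$ also has mean $\frac12-\alpha$.

Under $\mathbb P_0$, the pair $\theta_j$ is independent of the experiment. Also $\mathrm{kl}(\frac12-\alpha,\frac12+\alpha)\le10\alpha^2$ for $\alpha\le1/4$. Therefore

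$$\mathbb E_0[X_j\mathbf 1_{E_j}]\le\frac{20}{nA}\le\frac1{20},\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac{20K}{mnA}\cdot10\alpha^2\le\frac1{200}.$$

Pinsker's inequality gives $\mathbb E[X_j\mathbf 1_{E_j}]\le1/10$, and so $\mathbb E\bar X\le1/5$. By Markov's inequality, $\bar X<0.4$ with probability at least $1/2$. On that event, the suboptimality exceeds $0.46\alpha>\epsilon$. Some fixed $\theta$ has at least this failure probability. ∎

### B.2 Proof of Theorem 4

Let $p=2^{-b}$, so that $Gp=4\epsilon\le1/2$.

**Values.** Define $v_{G+1}=0$ and $v_\ell=p+(1-p)v_{\ell+1}$. Write $u\preceq\theta$ when $u$ is a prefix of $\theta$. By backward induction, a node $u$ at depth $j$ in copy $\ell$ has optimal value

$$v_{\ell+1}+(1-v_{\ell+1})2^{j-b}\mathbf 1\{u\preceq\theta\},$$

whatever its tag. Idle states have value $v_{\ell+1}$. At an open state, both actions have the same value. Thus the optimal $Q$-function $Q_\theta$ does not depend on $\chi$. Neither does the conditional law of $r+V_{Q_{\theta'}}(s')$, for any $\theta'$.

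Take $\mathcal F=\{Q_{\theta'}\}$. In model $\theta$, the function $TQ_{\theta'}$ equals $Q_{\theta'}$ at depths less than $b$, and equals $Q_\theta$ at depth $b$. These functions, at most $4^b$ in number, form $\mathcal G$. Finally, $J^\star=1-(1-p)^G\ge3\epsilon$.

**Coverage and variance.** Each step enters a specified child with probability at most $1/2$. So any policy reaches a given depth-$j$ node with probability at most $2^{-j}$. It reaches that node with a given open tag with probability at most $2^{-j}/\Omega$. In (b), this gives $C_{\rm cov}\le4$.

The variance vanishes except at prefixes of $\theta$ of depth $j<b$, where it is at most $4^{j-b}$. The pairs at such a node have total $\mu$-mass at most $4\cdot2^{-j}$. Hence

$$C_{\rm var}\le4G\sum_{j<b}2^{j}4^{-b}\le4Gp=16\epsilon.$$

In (a), consider the policy that plays $\chi(o)$ with probability $1-1/b$ at open states and acts uniformly elsewhere. It reaches each copy with probability at least $1/2$. Within a copy, it stays open to any given depth with probability at least $(1-1/b)^b\ge1/4$. Its visitation probabilities at depth $j$ are therefore at least:

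- $2^{-j}/(8b\Omega)$ for each open pair;
- $2^{-j}/(16b)$ for each closed pair with $j\ge1$, by first answering wrongly at depth $j-1$;
- $1/(8b)$ for each idle pair with $j\ge2$, by answering wrongly at the root.

All other pairs are unreachable. So $C_{\rm pol}\le16b$.

**Sample complexity.** Draw $\theta$ and $\chi$ uniformly and independently. After the $K$ learning episodes, run the output policy for one further episode.

Compare this with an ideal experiment in which no leaf pays and each answer is correct according to an independent fair coin. The two experiments can be coupled to agree until an open tag repeats or the leaf $\theta$ is visited. A repeat has probability at most $\zeta=((K+1)H)^2/\Omega$.

Consider one copy in the ideal experiment. For $1\le i\le b$, the agent first becomes closed at depth $i$ with probability $2^{-i}$. It then reaches a leaf with probability $2^{i-b}$. It stays open throughout with probability $p$. So it reaches a leaf with probability $(b+1)p$. In (b), this probability is $p$. In both cases, an episode visits at most $Hp$ leaves in expectation.

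The ideal experiment is independent of $\theta$. Let $E$ be the event that $\theta$ is visited during learning. The coupling gives

$$\mathbb P(E)\le KHp^2+\zeta\le\tfrac14+\zeta,\qquad\mathbb E[J(\hat\pi)\mathbf 1_{E^c}]\le Hp^2+\zeta.$$

An $\epsilon$-optimal output has return at least $2\epsilon$. By Markov's inequality, the success probability is at most

$$\tfrac14+\zeta+2(b+1)p+\frac{\zeta}{2\epsilon}.$$

This is below $1/2$ when $b\ge8$ and $\Omega$ is large. Some fixed $(\theta,\chi)$ has at most this success probability. ∎

## C Auxiliary lemmas

**Lemma 2.** *For every $M$ and $\pi$, both $\sum_x(d^\pi-2d_M^\pi)_+$ and $\sum_x(d_M^\pi-2d^\pi)_+$ are at most*

$$40H\min\Big\{\sum_xd^\pi g_M,\ \sum_xd_M^\pi g_M\Big\}.$$

*Proof.* Under the true model, let $Z_t$ be the square root of the likelihood ratio after $t$ transitions, frozen at termination. The squared Hellinger distance between the two trajectory laws is $D=1-\mathbb EZ_H$. Let $\tau$ be the first time that $Z_t\ge2$, or $H$ if there is none.

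Since $\mathbb E[Z_t\mid\text{past},x_t]=Z_{t-1}(1-g_M(x_t))$,

$$a:=1-\mathbb EZ_\tau=\mathbb E\sum_{t\le\tau}Z_{t-1}g_M(x_t)\le2\sum_xd^\pi g_M.$$

We have $\mathbb EZ_\tau^2\le1$, so $\mathbb E(Z_\tau-1)^2\le2a$. Also $z\le2(z-1)^2$ for $z\ge2$. Hence

$$D\le a+\mathbb E[Z_\tau\mathbf 1\{Z_\tau\ge2\}]\le5a\le10\sum_xd^\pi g_M.$$

Exchanging the two models gives $D\le10\sum_xd_M^\pi g_M$.

Finally, $(y-2y')_+\le2(\sqrt y-\sqrt{y'})^2$ for $y,y'\ge0$. By data processing, each layer contributes at most $4D$ to either sum in the statement. ∎

**Lemma 3.** *Let $P,Q$ be distributions with $g=1-\sum\sqrt{PQ}$, and let $f$ take values in $[0,2]$. Then*

$$|\mathbb E_Qf-\mathbb E_Pf|\le4g+3\sqrt{g\operatorname{Var}_Pf}.$$

*Proof.* Center $f$ under $P$, so that $|f|\le2$. Write

$$Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P).$$

Sum this against $f$, apply Cauchy–Schwarz to the second term, and use $\sum(\sqrt Q-\sqrt P)^2=2g$. ∎

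**Lemma 4.** *Let $\Phi$ map states to $[-1,1]$, with $\Phi(\bot)=0$, and write $P\Phi(x)=\mathbb E[\Phi(s')\mid x]$. For every $\pi$,*

$$\sum_xd^\pi(x)\operatorname{Var}(\Phi(s')\mid x)\le2\sum_{x=(s,a)}d^\pi(x)\,|\Phi(s)-P\Phi(x)|.$$

*Moreover, $\sum_xd^\pi\sigma^2\le6$.*

*Proof.* By telescoping, $\sum_xd^\pi\big(P(\Phi^2)-\Phi(s)^2\big)=-\mathbb E_\nu\Phi^2\le0$. So the left side is at most $\sum_xd^\pi\big(\Phi(s)^2-(P\Phi)^2\big)$, which gives the first claim.

For $\Phi=V^\star$, the differences $V^\star(s)-PV^\star(x)$ are nonnegative, and their weighted sum is $J^\star\le1$. Thus $\sum_xd^\pi\operatorname{Var}(V^\star(s')\mid x)\le2$. Also $\sum_xd^\pi\operatorname{Var}(r\mid x)\le J(\pi)\le1$. The second claim follows from $\sigma^2\le2\operatorname{Var}(r\mid x)+2\operatorname{Var}(V^\star(s')\mid x)$. ∎
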